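# One Euler Characteristic Curve Determines a Sampled Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the geometry of a data set survives in its Euler characteristic curve. Draw $n$ independent points from an unknown density on an unknown compact connected submanifold of $\mathbb R^d$ of dimension $2\le m<d$. Keep only the Euler curve of the Čech filtration at radii below $n^{-1/m}$, a range usually regarded as topological noise. We prove that this single integer-valued function yields a consistent estimator of the manifold, up to rigid motion, whenever the manifold is real-analytic or lies in an open dense set of smooth ones. In the second case the density is recovered too, and a grid of polynomial size suffices. In both cases the Euler curve asymptotically determines the Betti numbers and all persistence diagrams. For every smooth manifold, we recover the joint law of the density and the curvature invariants of any order. Reconstruction is impossible for $m=1$.

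## 1. Introduction

The Euler characteristic curve is among the cheapest descriptors in topological data analysis, and it appears to be among the coarsest. It merges all homological degrees and forgets which birth goes with which death. Hacquard and Lebovici (2024) nevertheless found that Euler curves and their hybrid transforms compete with persistence diagrams in learning tasks. They regressed the curvature of a surface from them. They also observed that these descriptors seem to separate the support of a sample from its density. This raises an inverse problem: what does one Euler curve know about the distribution that produced it?

The available limit theorems point to a discouraging answer. Consider a sample from a density $g$ on an $m$-dimensional manifold, at radii of order $n^{-1/m}$. The limit of the normalized mean Euler curve depends only on $m$ and on the law of the number $g(X)$ (Bobrowski and Mukherjee, 2015). For densities on $\mathbb R^d$, Vishwanath et al. (2024) proved a similar invariance for Betti numbers, and Fleckenstein and Hellmer (2024) showed that the limiting Euler curve does determine that law. Ratios of death to birth times have a limit that depends on neither the manifold nor the density (Lim et al., 2026). To first order, a sphere and a knotted torus of equal area produce the same noise.

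Positive results use richer data or narrower models. Shapes are determined by families of Euler curves, indexed by directions (Curry et al., 2022) or by subsamples (Solomon et al., 2021). Bubenik et al. (2020) showed that short bars detect the curvature of a surface of constant curvature. Beers et al. (2024) proved that a generic point cloud is locally identifiable from its full Čech barcode exactly when an associated hypergraph is rigid. To our knowledge, no earlier result recovers an unknown manifold from one Euler curve, or even from one Čech barcode.

We show that the information is present, although the first-order limits erase it. The Euler curve jumps at half the length of certain edges and at the circumradius of certain triangles. These numbers come without labels, but the circumradius of a triangle is a function of its sides. This identity allows us to recognize triangles in the list of jumps and to glue them into small patches. A patch need not be rigid in $\mathbb R^d$. Still, its edge lengths determine the Taylor expansion of the manifold on which it lies, to an order that grows with the size of the patch. These expansions then determine the manifold.

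Two ideas are borrowed. Using an algebraic identity to label unlabeled measurements is the basis of unlabeled trilateration (Gkioulekas et al., 2021; see also Boutin and Kemper, 2004). Recognizing a submanifold from its differential invariants is Cartan's method, in the form of signatures (Olver, 1995).

**Contributions and outline.** Section 2 fixes the notation, Section 3 describes the decoding algorithm, and Section 4 explains when signatures determine a manifold. The main results, stated in Section 5, are the following.

- For every smooth manifold, one Euler curve gives a consistent estimator of the joint law of the density and the local geometry, to any order (Theorem 11).
- Every real-analytic manifold is consistently estimated up to rigid motion (Theorem 12).
- Every manifold in an open dense set of smooth ones is consistently estimated together with its density, from polynomially many values of the curve (Theorem 13).
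- The restriction $m\ge2$ is necessary (Proposition 15).

The proofs are gathered in Section 6, except for a transversality argument given in Appendix A.

## 2. Topological descriptors

We use the following conventions.

1. The integers $2\le m<d$ are fixed, except in Proposition 15. A *submanifold* is a compact connected $m$-dimensional submanifold of $\mathbb R^d$ without boundary. Rigid motions include reflections.
2. A *model* is a pair $\theta=(M,g)$, where $M$ is a submanifold and $g$ is a positive Lipschitz probability density on $M$.
3. The set $\mathbb X_n$ consists of $n$ independent points with density $g$, and $\varepsilon=n^{-1/m}$.
4. Finite measures are compared in the bounded Lipschitz distance $d_{BL}$.

### 2.1 Euler curves, critical simplices

For a finite nonempty $\sigma\subset\mathbb R^d$, let $\bar B(\sigma)$ be the smallest closed ball containing $\sigma$ and let $r(\sigma)$ be its radius. The minimax theorem gives
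$$r(\sigma)^2=\max_\nu \operatorname{Var}(\nu),\tag{2.1}$$
where $\nu$ ranges over the probability measures on $\sigma$.

The Čech complex of a finite set $\mathbb X$ at scale $t$ consists of the subsets with $r(\sigma)\le t$. Its Euler curve is
$$\chi_{\mathbb X}(t)=\sum_{\emptyset\ne\sigma\subseteq\mathbb X,\ r(\sigma)\le t}(-1)^{|\sigma|-1}.$$
We write $\chi_n=\chi_{\mathbb X_n}$. An *estimator of resolution $(q_n)$* is a sequence of functions of the vectors
$$\big(\chi_n(j\varepsilon/q_n)\big)_{0\le j\le q_n}.$$
These functions may depend on $n,m,d$, but not on the model.

A set $\sigma$ with at least two points is *centred* if it is affinely independent and the centre of $\bar B(\sigma)$ lies in the relative interior of its convex hull. In that case $r(\sigma)$ is its circumradius, and removing any point strictly decreases $r(\sigma)$. A centred subset of $\mathbb X$ is *critical* if $\bar B(\sigma)\cap\mathbb X=\sigma$. This is an open condition on the points. The next lemma is classical; see Bobrowski and Mukherjee (2015).

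**Lemma 1.** Suppose that for each centred $\sigma\subseteq\mathbb X$ with $r(\sigma)\le t$, no other point of $\mathbb X$ lies on $\partial\bar B(\sigma)$. Then
$$\chi_{\mathbb X}(t)=|\mathbb X|+\sum_{\sigma\text{ critical},\ r(\sigma)\le t}(-1)^{|\sigma|-1}.$$

### 2.2 Signatures of submanifolds

A *frame* of $M$ is a rigid motion $A$ such that $A(0)\in M$ and $A(\mathbb R^m\times\{0\})$ is tangent to $M$ at $A(0)$. The frames form a compact manifold $\mathcal F(M)$, on which $\mathcal O=O(m)\times O(d-m)$ acts by $A\mapsto AQ$. Near the origin, $A^{-1}M$ is the graph of a map $h^A:\mathbb R^m\to\mathbb R^{d-m}$. Let $h_\alpha^A=\partial^\alpha h^A(0)/\alpha!$ be its Taylor coefficients.

**Definition 2.** For $k\ge2$, set
$$T_k(A)=(h^A_\alpha)_{2\le|\alpha|\le k},\qquad S_k(A)=\big(\langle h^A_\alpha,h^A_\beta\rangle\big)_{2\le|\alpha|,|\beta|\le k}.$$
Choose a point with density $g$, and a uniform frame $A$ at that point. The *signature* $\Sigma_k(\theta)$ is the law of $\big(S_k(A),g(A(0))\big)$.

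The Gram matrix $S_k(A)$ determines $T_k(A)$ up to the action of $O(d-m)$. Hence $\Sigma_k$ records the density together with all Euclidean invariants of $M$ of order at most $k$.

For an integer $L\ge 1$, consider the models such that $M$ lies in the ball of radius $L$ about the origin, the reach of $M$ is at least $1/L$, and $g$ is $L$-Lipschitz with values in $[1/L,L]$. Every $h^A$ is then defined on the ball of radius $1/(4L)$. We single out two subclasses by conditions on that ball:

- $\Theta_L^l$: the derivatives of order at most $l$ of every $h^A$ are $L$-Lipschitz.
- $\Theta_L^\omega$: one has $|\partial^\alpha h^A|\le L^{|\alpha|+1}\alpha!$ for all $A$ and $\alpha$.

These classes increase with $L$. By Arzelà–Ascoli, they are compact metrizable spaces for $C^l$ (resp. $C^\infty$) convergence of the submanifolds and uniform convergence of the densities. A model with $M$ smooth (resp. real-analytic) belongs to $\Theta^l_L$ (resp. $\Theta_L^\omega$) for $L$ large.

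## 3. Method

Fix $k\ge2$. This section builds, from the Euler curve, a statistic that captures $\Sigma_k$.

### 3.1 A model patch

Identify $\mathbb R^m$ with the hyperplane $\sum x_i=0$ of $\mathbb R^{m+1}$. The hyperplanes $x_i-x_j\in\mathbb Z$ cut it into the Coxeter triangulation of type $\widetilde A_m$; see Choudhary et al. (2020). For $m=2$ this is the tiling by equilateral triangles. Two $m$-simplices with a common facet are mirror images, and each $(m-2)$-simplex is surrounded by a cycle of four or six $m$-simplices.

**Lemma 3.** Every simplex of positive dimension of this triangulation is critical in its vertex set.

For an integer $R\ge2$, let $\Pi$ be the subcomplex triangulating the convex set $\{\max_{i,j}|x_i-x_j|\le R\}$. Rescale it so that all its simplices have radius less than $1/2$. Let $V$ and $E$ be its sets of vertices and edges, and let $N=|V|$.

Fix an $m$-simplex $\{a_0,\dots,a_m\}$ of $\Pi$. Let $U$ be the set of configurations $u\in(\mathbb R^m)^V$ such that $u_{a_0}=0$ and the matrix $(u_{a_1},\dots,u_{a_m})$ is upper triangular with positive diagonal. It is an open cone in a vector space. Let $u^*\in U$ be the configuration congruent to $\Pi$, and let $r_e(u)$ be half the length of the edge $e$ in $u$.

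A tuple $(x_a)_{a\in V}$ of points of $M$ has *shape $u\in U$ in the frame $A$* if
$$x_a=A\big(\varepsilon u_a,\,h^A(\varepsilon u_a)\big)\qquad\text{for all }a\in V.$$
The tuple determines $u$ and $S_k(A)$.

**Recognizing triangles.** A triangle with sides $2a,2b,2c$ has circumradius
$$H(a,b,c)=\frac{2abc}{\sqrt{2a^2b^2+2b^2c^2+2c^2a^2-a^4-b^4-c^4}}.$$
On acute triangles, $H>\max(a,b,c)$, and (2.1) shows that the partial derivatives of $H$ are positive. No other family of simplices satisfies this identity.

**Lemma 4.** Let $\sigma_1,\dots,\sigma_4$ be distinct sets of indices, each of size between $2$ and $m+1$. Let $\rho_i$ be the squared circumradius of $\sigma_i$, as a function of a configuration in $\mathbb R^m$. Suppose that
$$\Phi:=\rho_4\,(2\rho_1\rho_2+2\rho_2\rho_3+2\rho_3\rho_1-\rho_1^2-\rho_2^2-\rho_3^2)-4\rho_1\rho_2\rho_3$$
vanishes whenever the four sets are affinely independent. Then $\sigma_4$ is a triple and $\sigma_1,\sigma_2,\sigma_3$ are its edges.

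**Gluing triangles.** The next lemma says that a copy of $\Pi$ made of critical edges can be neither twisted nor folded.

**Lemma 5.** For each neighbourhood $\mathcal N$ of $u^*$ in $U$, there is $\delta_0>0$ with the following property. Let $\mathbb X\subset M$ be finite, and assume $\varepsilon\le\delta_0\operatorname{reach}(M)$. Let $\psi$ be an injective map from $E$ to the critical edges of $\mathbb X$. Suppose that $\psi$ sends the edges of each triangle of $\Pi$ to the edges of a triple, and that $|r(\psi(e))/\varepsilon-r_e(u^*)|\le\delta_0$ for all $e$. Then $\psi$ is induced by an injective tuple $(x_a)_{a\in V}$ whose shape lies in $\mathcal N$.

**Reading the geometry.** Let $\mathcal G$ be the space of symmetric polynomials $G(x,y)=\sum G_{\alpha\beta}x^\alpha y^\beta$ on $\mathbb R^m\times\mathbb R^m$, where $|\alpha|,|\beta|\ge2$ and $|\alpha|+|\beta|\le2k$. Set $\Delta G(x,y)=G(x,x)-2G(x,y)+G(y,y)$, and define
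$$F:U\times\mathcal G\to\mathbb R^E,\qquad F(u,G)_{ab}=|u_a-u_b|^2+\Delta G(u_a,u_b).$$
If $(x_a)$ has bounded shape $u$ in the frame $A$, Taylor's formula gives
$$\varepsilon^{-2}|x_a-x_b|^2=F(u,G^\varepsilon)_{ab}+O(\varepsilon^{2k-1}),\qquad G^\varepsilon_{\alpha\beta}=\varepsilon^{|\alpha|+|\beta|-2}\langle h^A_\alpha,h^A_\beta\rangle.\tag{3.1}$$
The following proposition is the geometric core of the paper. It says that the effect of bending $M$ on the edge lengths cannot be cancelled by sliding the points.

**Proposition 6.** The map $F(\cdot,0)$ is an immersion at $u^*$. If $R$ is large enough in terms of $k$ and $m$, there are configurations $u^\circ\in U$ arbitrarily close to $u^*$ such that $F$ is an immersion at $(u^\circ,0)$.

### 3.2 Algorithm

**Constants.** The following choices, made in order, depend only on $k,m,d$.

1. Take $R$ as in Proposition 6. Take a compact neighbourhood $\mathcal N$ of $u^*$ on which $F(\cdot,0)$ is bi-Lipschitz, and on which all edges and triangles of $\Pi$ remain critical with radius less than $1/2$. Let $\delta_0$ be given by Lemma 5.
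2. Take $u^\circ$ as in Proposition 6, interior to $\mathcal N$, with $|r_e(u^\circ)-r_e(u^*)|\le\delta_0/4$ for all $e$. The map $F$ is bi-Lipschitz on a neighbourhood $\mathcal V$ of $(u^\circ,0)$. Extend its inverse to a Lipschitz map $\Psi$ on $\mathbb R^E$.
3. Take $\delta<\delta_0/2$ small enough for two conditions to hold. First, if $u\in\mathcal N$ and $|r_e(u)-r_e(u^\circ)|\le2\delta$ for all $e$, then $(u,0)$ is interior to $\mathcal V$. Second, any triple within $2\delta$, coordinatewise, of the half-sides of a triangle of $u^\circ$ is acute. Call such triples *admissible*.
4. Let $W=\prod_e[r_e(u^\circ)-\delta,\,r_e(u^\circ)+\delta]$. Fix a nonzero Lipschitz function $\zeta$ with values in $[0,1]$, supported on configurations $u\in\mathcal N$ for which $(r_e(u))_e$ is interior to $W$.

**Decoding.** The input is the Euler curve at resolution $q$.

1. List the jumps:
$$\mathcal R=\{j/q:\ 1\le j\le q,\ \chi_n(j\varepsilon/q)\ne\chi_n((j-1)\varepsilon/q)\}.$$
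2. List the *patterns*. A pattern is an injective map $\varrho:E\to\mathcal R$ with $\varrho\in W$ and the following property: for each triangle of $\Pi$, with edges $e,e',e''$, some element of $\mathcal R$ lies within $q^{-1/2}$ of $H(\varrho_e,\varrho_{e'},\varrho_{e''})$.
3. For each pattern, compute $(\hat u,\hat G)=\Psi\big((4\varrho_e^2)_e\big)$ and $\hat S=\big(\varepsilon^{2-|\alpha|-|\beta|}\hat G_{\alpha\beta}\big)_{2\le|\alpha|,|\beta|\le k}$.
4. Return the measure
$$\hat\nu_n^k=\frac1n\sum_{\text{patterns}}\zeta(\hat u)\,\delta_{(\hat u,\hat S)}.$$

There are at most $q^{|E|}$ candidate patterns. The algorithm does not use the signs of the jumps.

## 4. Identifiability properties

Let $\xi=(\xi^\parallel,\xi^\perp)$ be a Killing field of $\mathbb R^m\times\mathbb R^{d-m}$, that is, an infinitesimal rigid motion. Its failure to be tangent to the graph of $h$ is measured by
$$L_h\xi(u)=\xi^\perp(u,h(u))-Dh(u)\,\xi^\parallel(u,h(u)).$$
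The $k$-jet of $L_{h^A}\xi$ at $0$ is linear in $\xi$, and depends on $A$ only through $T_{k+1}(A)$.

**Definition 7.** A smooth submanifold $M$ is *$k$-asymmetric* if:

- (a) for every frame $A$ and every Killing field $\xi\neq0$, the $k$-jet of $L_{h^A}\xi$ at $0$ is nonzero;
- (b) $T_k$ is injective on $\mathcal F(M)$.

**Proposition 8.** Let $k=4d^2$, and let $M_0$ be a closed connected $m$-manifold. The smooth embeddings $M_0\to\mathbb R^d$ with $k$-asymmetric image form an open dense set of embeddings.

The next statement is a global form of Cartan's congruence theorem. Some hypothesis is needed, since non-congruent smooth curves can already share a signature (Geiger and Kogan, 2021).

**Proposition 9.** Let $\theta=(M,g)$ and $\theta'=(M',g')$ be models.

1. Suppose that $M,M'$ are real-analytic and $\Sigma_k(\theta)=\Sigma_k(\theta')$ for all $k$. Then a rigid motion maps $M'$ onto $M$. If every rigid motion preserving $M$ fixes it pointwise, then this motion carries $g'$ to $g$.
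2. Suppose that $M$ is $k$-asymmetric, $M'$ is of class $C^{k+2}$, and $\Sigma_{k+1}(\theta)=\Sigma_{k+1}(\theta')$. Then a rigid motion carries $\theta'$ to $\theta$.

## 5. Statistical properties

Set $\beta_k=32d+33+k$.

### 5.1 Local geometry of smooth manifolds

For $u\in\mathcal N$, let $v(u)$ be the $m$-volume of the union of the balls $\bar B(\sigma)\subset\mathbb R^m$, over the edges and triangles $\sigma$ of $u$. The map $(Q,u)\mapsto Qu$ sends $O(m)\times U$ bijectively onto a set of full measure in $(\mathbb R^m)^{N-1}$. In these coordinates, Lebesgue measure is $J(u)\,du\,dQ$, where $dQ$ is the Haar probability and $J$ is positive and continuous. Define a finite measure $\nu_k(\theta)$ by
$$\int\varphi\,d\nu_k(\theta)=\int_U\zeta(u)J(u)\int\varphi(u,S)\,\gamma^{N-1}e^{-\gamma v(u)}\,d\Sigma_k(\theta)(S,\gamma)\,du.\tag{5.1}$$

**Proposition 10.** If $q_n\ge n^{\beta_k}$ for all large $n$, then $d_{BL}(\hat\nu_n^k,\nu_k(\theta))\to0$ in probability, uniformly on each class $\Theta_L^{2k}$. Moreover, $\nu_k(\theta)$ determines $\Sigma_k(\theta)$.

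**Theorem 11.** Let $k\ge2$ and $q_n\ge n^{\beta_k}$. There is an estimator $\hat\Sigma_n$ of resolution $(q_n)$ such that, for every model $\theta$ with $M$ smooth and every continuous function $f$,
$$\int f\,d\hat\Sigma_n\longrightarrow\int f\,d\Sigma_k(\theta)\qquad\text{in probability.}$$

Taking $f(S,\gamma)=f_0(S)/\gamma$ removes the density. We thus estimate the integral over $M$ of any continuous local invariant, whatever $g$ may be. For even $m$, the Gauss–Bonnet–Chern formula shows that this includes the Euler characteristic of $M$.

### 5.2 Reconstruction of the manifold

In the next two theorems, $\hat\theta_n=(\hat M_n,\hat g_n)$ is a model, and $B_n$ denotes suitable random rigid motions.

**Theorem 12.** Suppose that $\log q_n/\log n\to\infty$. There is an estimator $\hat\theta_n$ of resolution $(q_n)$ such that, for every model $(M,g)$ with $M$ real-analytic,
$$B_n\hat M_n\longrightarrow M\qquad\text{in probability, in the }C^\infty\text{ topology.}$$
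If every rigid motion preserving $M$ fixes it pointwise, then $B_n\hat\theta_n\to\theta$. That is, the density is also recovered, uniformly.

**Theorem 13.** Let $k=4d^2$ and $q_n\ge n^{\beta_{k+1}}$. There is an estimator $\hat\theta_n$ of resolution $(q_n)$ such that, for every model $\theta=(M,g)$ with $M$ $k$-asymmetric,
$$B_n\hat\theta_n\longrightarrow\theta\qquad\text{in probability.}$$
The convergence is in $C^{2k+2}$ for the manifold and uniform for the density. By Proposition 8, this covers an open dense set of smooth submanifolds.

**Corollary 14.** In the setting of Theorem 12 or Theorem 13, $B_n\hat M_n$ is ambient isotopic to $M$ with probability tending to one. In every degree, the bottleneck distance between the Čech persistence diagrams of $\hat M_n$ and of $\mathbb X_n$ tends to zero in probability.

The long bars of the sample, which die far beyond the observed range $[0,\varepsilon]$, can therefore be estimated from the Euler curve of its noise.

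These results also apply to any descriptor that determines $\chi_n$. One example is the full barcode. Another is the hybrid transform with exponential kernel, $\xi\mapsto\sum_\sigma(-1)^{|\sigma|-1}e^{-\xi r(\sigma)}$, known exactly on an interval.

### 5.3 Limits of the results

**Proposition 15.** Let $m=1<d$ and $t_n\to0$. No function of $\chi_n|_{[0,t_n]}$ consistently estimates every uniformly sampled real-analytic closed curve, in Hausdorff distance and up to rigid motion.

Our theorems concern information rather than practice. The samples are noiseless, the grids are far finer than those used in experiments, and we prove no rate of convergence. The passage from $\hat\nu_n^k$ to $\hat\theta_n$ is a minimum distance procedure, for which we claim no efficient implementation. We do not treat the case $m=d$. For smooth manifolds that are neither analytic nor asymmetric, we obtain only Theorem 11.

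## 6. Proofs

### 6.1 Proofs of the geometric results

#### 6.1.1 Proof of Lemma 1

By Carathéodory's theorem, a set with at least two points has the same smallest ball as one of its centred subsets. Under the hypothesis, the subsets of $\mathbb X$ with smallest ball $\bar B(\sigma)$, for $\sigma$ centred, are exactly those between $\sigma$ and $\mathbb X\cap\bar B(\sigma)$. Their alternating sum vanishes unless $\sigma$ is critical. ∎

#### 6.1.2 Proof of Lemma 3

Let $\pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{\sum x_i=0\}$. The vertex set is $\pi(\mathbb Z^{m+1})$. Up to translation, a simplex has vertices $\pi(\mathbf 1_{I_0\cup\dots\cup I_{l-1}})$ for $0\le l\le j$, where $(I_0,\dots,I_j)$ is an ordered partition of the coordinates.

Let $s_{ii'}$ be $1$, $0$ or $-1$ according as the block of $i$ precedes, equals or follows that of $i'$. Define $c$ by $c_i=\sum_{i'}s_{ii'}/(2m+2)$. This point lies in the simplex, and its barycentric coordinates are $(|I_{l-1}|+|I_l|)/(2m+2)>0$, with indices read cyclically. For $z\in\mathbb Z^{m+1}$,
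$$|\pi z-c|^2-|c|^2=\frac1{m+1}\sum_{i<i'}(z_i-z_{i'})(z_i-z_{i'}-s_{ii'}).$$
Each term is nonnegative. All terms vanish exactly when $z_i-z_{i'}\in\{0,s_{ii'}\}$ for all $i,i'$, that is, when $\pi z$ is a vertex of the simplex. ∎

#### 6.1.3 Proof of Lemma 4

Since all $\rho_i$ are positive, the bracket in $\Phi$ is positive. By Heron's formula, the radii $r_i=\sqrt{\rho_i}$, $i\le3$, satisfy the triangle inequalities on every configuration in general position.

Assume that $\sigma_1$ is a largest set among the first three and that $|\sigma_1|\ge3$. Take a configuration that is generic, except that one point of $\sigma_1$ is the barycentre of its other points. Then $\sigma_1$ lies on no sphere. The sets $\sigma_2,\sigma_3$ do not contain $\sigma_1$, so they remain affinely independent. Approaching this configuration gives $r_1\to\infty$ with $r_2,r_3$ bounded, a contradiction.

Thus $\sigma_1,\sigma_2,\sigma_3$ are pairs. A point belonging to only one of them could be sent to infinity, so they are the edges of a triple $\tau$. Now $\Phi=0$ says that $\sigma_4$ and $\tau$ always have the same circumradius. Sending a point of their symmetric difference to infinity shows that $\sigma_4=\tau$. ∎

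#### 6.1.4 Proof of Lemma 5

Suppose that there are counterexamples with $\delta_0\to0$. The image of $\psi$ is connected, so it has diameter $O(\varepsilon)$. Express it in a frame at one of its points and rescale by $1/\varepsilon$. Along a subsequence, the combinatorial type is constant and each point converges to a point of $\mathbb R^m$. The limiting edge lengths are those of $u^*$. Since $\varepsilon/\operatorname{reach}(M)\to0$, every limit of chord directions lies in $\mathbb R^m$.

*No folding.* Let $y\ne y'$ both be joined by critical edges to $z_1,\dots,z_m$. Suppose that the limits of the vectors $y-z_i$ span $\mathbb R^m$. We claim that $y$ and $y'$ have different limits.

Let $e=(y'-y)/|y'-y|$. The conditions $y'\notin\bar B(\{z_i,y\})$ and $y\notin\bar B(\{z_i,y'\})$ read
$$-|y'-y|<(y-z_i)\cdot e<0.$$
If the limits agreed, a limit of $e$ would be a unit vector of $\mathbb R^m$ orthogonal to a spanning family. This proves the claim.

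*Vertex maps on one simplex.* On each $m$-simplex, $\psi$ is induced by a unique injective vertex map, by an argument of Whitney (1932). This is clear for triangles. In a larger simplex, the edges $\psi(ab)$ with $a$ fixed meet pairwise. No three of them form a triangle, because the triangle containing $\psi(ab)$ and $\psi(ac)$ is completed by $\psi(bc)$. So they share a point, which is the image of $a$.

*Compatibility.* We show that the vertex maps of two adjacent $m$-simplices agree on the common facet. For $m\ge3$, this follows from uniqueness on triangles.

Let $m=2$. Adjacent triangles of $\Pi$ have distinct images sharing an edge. Their limits are equilateral and, by the claim, lie on opposite sides of that edge. So the six triangles around an interior vertex $a$ give a closed walk of length six in the honeycomb graph dual to an equilateral tiling. The walk does not backtrack, since each triangle is entered and left through different sides. It therefore goes around one hexagon, and the limits of the six edges $\psi(ab)$ have a common endpoint. It follows that adjacent vertex maps agree at $a$, hence on the shared edge. As $\Pi$ is a regular hexagon, every edge shared by two triangles has an interior endpoint. Compatibility follows.

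*Conclusion.* Since $\Pi$ is convex, the $m$-simplices containing a given vertex are connected through facets containing it. We obtain a global vertex map. In the limit, it is an isometry on each $m$-simplex. The isometries of two adjacent simplices are equal or differ by the reflection in their common facet. In the second case the two apexes, which are distinct because $\psi$ is injective, would have the same limit. This contradicts the claim.

The limit is therefore congruent to $u^*$. So the tuple is eventually injective and its shape tends to $u^*$, a contradiction. ∎

#### 6.1.5 Proof of Proposition 6

An element $(w,G)$ of the kernel of $dF$ at $(u,0)$ satisfies
$$2(u_a-u_b)\cdot(w_a-w_b)+\Delta G(u_a,u_b)=0\qquad(ab\in E).\tag{6.1}$$
Suppose first that $G=0$ and $u$ is near $u^*$. Then $w$ agrees with a Killing field on each $m$-simplex. These fields coincide, since a Killing field vanishing on a hyperplane is zero. A Killing field tangent to $U$ is zero, so $w=0$. This proves the first assertion.

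A *wheel* is the union of the $m$-simplices around an interior $(m-2)$-simplex $\tau$. Its vertices are those of $\tau$ and a cycle $y_1,\dots,y_s$, with $s\in\{4,6\}$. For a position $z$ of these vertices, let $\mathcal K(z)\subseteq\mathcal G$ be the subspace of those $G$ for which (6.1) can be solved on the edges of the wheel.

*Claim. If $G\in\mathcal K(z)$ for all $z$ in a nonempty open set, then $G=0$.*

Assume the claim, and take $R$ so large that $\Pi$ contains $\dim\mathcal G$ vertex-disjoint wheels avoiding $a_0,\dots,a_m$. Perturb these wheels one after another. By the claim, each arbitrarily small perturbation can be chosen to decrease the dimension of the intersection of the spaces $\mathcal K(z)$, until it is zero. At the resulting configuration $u^\circ$, equation (6.1) forces $G=0$, and then $w=0$.

It remains to prove the claim. Put $P=\Delta G$. Fix an affinely independent position of $\tau$ for which $(y_1,\dots,y_s)$ still ranges over an open set. Fix velocities on $\tau$ solving (6.1) there. Any solution on the wheel can be made to agree with them by subtracting a Killing field.

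Let $K$ be the infinitesimal rotation about the affine hull of $\tau$. For $y$ outside this hull, the $m-1$ equations between $y$ and $\tau$ have the solutions $w(y)+tK(y)$, $t\in\mathbb R$. Here $w(y)$ is the solution orthogonal to $K(y)$, a rational function of $y$. Since $(y-y')\cdot(K(y)-K(y'))=0$, the equation on an edge $yy'$ becomes
$$t_y-t_{y'}=\omega(y,y'):=-\frac{2(y-y')\cdot(w(y)-w(y'))+P(y,y')}{2(y-y')\cdot K(y)}.$$
The denominator is a nonzero antisymmetric polynomial, so $\omega$ is rational and antisymmetric.

Solvability on the wheel gives $\sum_i\omega(y_i,y_{i+1})=0$ on an open set, hence identically. Freezing $y_3,\dots,y_s$ at generic values shows that $\omega(y,y')=f_1(y)+f_2(y')$ for rational functions $f_1,f_2$. Antisymmetry gives $f_2=-f_1$. Therefore the single vector field $\tilde w=w+f_1K$ satisfies
$$P(y,y')=-2(y-y')\cdot(\tilde w(y)-\tilde w(y'))\tag{6.2}$$
for all $y,y'$ in a dense open subset of $\mathbb R^m$.

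Let $p_i$ be finitely many points and $\lambda_i$ weights with $\sum\lambda_i=0$ and $\sum\lambda_ip_i=0$. Expanding (6.2) gives $\sum_{i,j}\lambda_i\lambda_jP(p_i,p_j)=0$. This holds after a generic translation of the points, so it always holds by continuity. Equivalently,
$$\sum_{i,j}\lambda_i\lambda_jG(p_i,p_j)=0.$$
Apply this to the points $x,\ y,\ t(ax+by),\ 0$ with weights $a,\ b,\ -1/t,\ 1/t-a-b$. Since $G$ vanishes to second order in each variable at $0$, letting $t\to0$ gives
$$a^2G(x,x)+2ab\,G(x,y)+b^2G(y,y)=0$$
for all $a,b,x,y$. Hence $G=0$. ∎

#### 6.1.6 Proof of Proposition 9

The support of $\Sigma_k(\theta)$ is the set of pairs $(S_k(A),g(A(0)))$ with $A\in\mathcal F(M)$. So if $\Sigma_k(\theta)=\Sigma_k(\theta')$, each frame of either manifold is matched by a frame of the other with the same $T_k$ and the same density value.

(1) Fix $A\in\mathcal F(M)$. The sets of frames of $M'$ matching $A$ at order $k$ are nonempty, compact and nested. Let $A'$ lie in all of them and put $B=AA'^{-1}$. By analyticity, $BM'$ and $M$ coincide near $A(0)$.

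The set of points of $M$ near which they coincide is open. It is also closed, because all their Taylor coefficients agree at a limit point. Hence $M\subseteq BM'$, and equality holds by connectedness.

Moreover, $g$ and $g'\circ B^{-1}$ agree at $A(0)$. Under the additional hypothesis, the restriction of $B$ to $M'$ does not depend on $A$, so they agree everywhere.

(2) Let $A_t$ be a curve of frames, with velocity the Killing field $\xi=A_t^{-1}\dot A_t$. The points of $A_t^{-1}M$ move with velocity $-\xi$. Differentiating the equation of the graph gives
$$\partial_th^{A_t}=-L_{h^{A_t}}\xi.\tag{6.3}$$
By (a) and (b), $T_k$ is thus an embedding of $\mathcal F(M)$.

For $A'\in\mathcal F(M')$, let $\Lambda(A')$ be the unique frame of $M$ with the same $T_k$. The map $\Lambda$ is $C^1$. By uniqueness, it is $\mathcal O$-equivariant, and it preserves $T_{k+1}$ and the density value.

Let $A'_t$ be a curve in $\mathcal F(M')$. Let $\xi'$ be its velocity, $\xi$ the velocity of $\Lambda(A'_t)$, and $h=h^{\Lambda(A_t')}$. By (6.3), the $k$-jet of $L_h(\xi-\xi')$ vanishes. So $\xi=\xi'$ by (a), and $\Lambda(A')A'^{-1}$ is locally constant. By equivariance, it depends only on the point $A'(0)$. As $M'$ is connected, it is a single rigid motion $B$. Then $BM'\subseteq M$, hence $BM'=M$, and $g\circ B=g'$. ∎

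### 6.2 Proofs of the statistical results

In Sections 6.2.1 and 6.2.2, constants and error terms are uniform over $\theta\in\Theta_L^{2k}$. There is a constant $r_0>0$ with the following property. In the chart $u\mapsto A(u,h^A(u))$, the function $|x-y|^2$ has Hessian at least the identity for $|u|\le2r_0$, whenever $|y-A(0)|\le2r_0$. Indeed, this Hessian is $2\,\mathrm{Id}+O(r_0)$. In particular, small spheres meet $M$ in null sets. So for $n$ large, the hypothesis of Lemma 1 holds almost surely for $t\le\varepsilon$.

#### 6.2.1 Anti-concentration of radii

**Lemma 16.** Let $\tau\subset M$ be finite and nonempty, let $X$ have density $g$, and let $I\subseteq[0,r_0]$ be an interval of length $\eta$. Then
$$\mathbb P\big(\tau\cup\{X\}\text{ is centred and its radius lies in }I\big)\le C\eta^{1/4}.$$

*Proof.* On this event the radius exceeds $r(\tau)$, up to a null set. So it suffices to bound the volume of
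$$Z=\{x\in M:\ t<r(\tau\cup\{x\})\le t+\eta\},\qquad r(\tau)\le t\le t+\eta\le r_0.$$
Let $\nu$ be a probability measure on $\tau$, with mean $y_\nu$ and variance $V_\nu\le t^2$. The measure $s\delta_x+(1-s)\nu$ has variance $s(1-s)|x-y_\nu|^2+(1-s)V_\nu$. Optimizing in $s$ and using (2.1), we find that $r(\tau\cup\{x\})\le t$ if and only if
$$f_t(x):=\max_\nu\Big\{|x-y_\nu|^2-\big(t+\sqrt{t^2-V_\nu}\big)^2\Big\}\le0.$$
Since $0\le f_t-f_{t+\eta}\le C\sqrt\eta$, the set $Z$ is contained in $\{0<f_t\le C\sqrt\eta\}$. It also lies within $2r_0$ of any point of $\tau$.

In a chart at such a point, $f_t$ is a maximum of functions with Hessian at least the identity, so it is $1$-strongly convex. Each line therefore meets $\{0<f_t\le C\sqrt\eta\}$ in length $O(\eta^{1/4})$. Fubini's theorem concludes. ∎

#### 6.2.2 Proof of Proposition 10

Write $q=q_n$. A *relation* is a quadruple of distinct centred subsets $\sigma_1,\dots,\sigma_4$ of $\mathbb X_n$, of radii at most $\varepsilon$, such that $(r(\sigma_i)/\varepsilon)_{i\le3}$ is admissible and
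$$\big|r(\sigma_4)-H(r(\sigma_1),r(\sigma_2),r(\sigma_3))\big|\le2\varepsilon q^{-1/2}.$$
It is *true* if $\sigma_4$ is a triple with edges $\sigma_1,\sigma_2,\sigma_3$, and *false* otherwise. It is *local* if the union of the $\sigma_i$ has diameter at most $8\varepsilon$.

**Step 1: all relations are local.** Let $\Omega_n$ be the event on which the hypothesis of Lemma 1 holds for $t\le\varepsilon$ and:

- (i) distinct centred subsets of radius at most $\varepsilon$ have radii differing by more than $\varepsilon/q$;
- (ii) in every relation, each point of $\bigcup\sigma_i$ belongs to at least two of the $\sigma_i$.

Centred sets have at most $d+1$ points. Of two distinct sets, one has a point outside the other. Conditioning on all the other points and applying Lemma 16 shows that (i) fails with probability $O(n^{2d+2}q^{-1/4})$.

Suppose that a point belongs only to $\sigma_i$. The partial derivatives of $H$ are bounded below on admissible triples. So, given the other points, the relation confines $r(\sigma_i)$ to a bounded number of intervals of length $O(q^{-1/2})$. Hence (ii) fails with probability $O(n^{4d+4}q^{-1/8})$. By the choice of $\beta_k$, $\mathbb P(\Omega_n)\to1$.

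On $\Omega_n$, Lemma 1 and (i) show that $\mathcal R$ is in bijection with the critical simplices of radius at most $\varepsilon$. The bijection rounds $r(\sigma)/\varepsilon$ up to a multiple of $1/q$.

Moreover, (ii) implies that the four sets of a relation have a connected intersection graph. Otherwise some component would consist of one or two distinct sets, and would contain a point lying in only one. So every relation is local.

**Step 2: the expected number of false local relations is $o(n)$.** There are finitely many ways for four sets of size at most $d+1$ to intersect. Fix one that gives a false relation, and let $p$ be its number of points. In a frame at the first point, rescaled by $1/\varepsilon$, the points are $(u_i,z_i)$ with $|u_i|\le8$ and $|z_i|=O(\varepsilon)$. We show that
$$|P(u)|\le C(\varepsilon^2+q^{-1/2})\tag{6.4}$$
for a nonzero translation-invariant polynomial $P$ depending only on the intersection type.

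Suppose that some $\sigma_j$ has at least $m+2$ points. Its centre $(c,c')$ lies in its convex hull, so $|c'|=O(\varepsilon)$. Thus $|u_i-c|^2$ is constant on $\sigma_j$ up to $O(\varepsilon^2)$. Take for $P$ the determinant with rows $(1,u_i,|u_i|^2)$, over $m+2$ points of $\sigma_j$.

Otherwise, write each squared circumradius as a ratio of Cayley–Menger polynomials in the squared distances, with denominator $D_j$. Then $D_1^2D_2^2D_3^2D_4\,\Phi$ is a polynomial in the squared distances, and its value on the rescaled points is $O(q^{-1/2})$. Replacing these squared distances by $|u_i-u_{i'}|^2$ changes the value by $O(\varepsilon^2)$. The resulting polynomial $P(u)$ is nonzero by Lemma 4.

In both cases, (6.4) confines $u$ to a set of Lebesgue measure $o(1)$. The expected count is at most $Cn^p\varepsilon^{m(p-1)}o(1)=o(n)$.

**Step 3: few patterns are spurious.** On $\Omega_n$, a pattern assigns distinct critical simplices to the edges of $\Pi$. For $n$ large, it assigns a relation to each triangle. Indeed, $H$ is Lipschitz on admissible triples, and the fourth simplex differs from the other three because $H-\max$ is bounded below there. Call the pattern *spurious* if one of these relations is false.

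The triangles of $\Pi$ are connected through edges and all relations are local. So the simplices of a pattern lie within $C\varepsilon$ of each other. A false relation therefore occurs in at most $(1+Z)^{(d+1)|E|}$ patterns, where $Z$ is the number of sample points within $C\varepsilon$ of it.

Being a false relation is a property of the points of the relation alone. Given these points, $Z$ is at most a constant plus a binomial variable with bounded mean. By Step 2, the expected number of spurious patterns on $\Omega_n$ is $o(n)$.

**Step 4: the other patterns are decoded correctly.** A *patch* is an injective tuple $(x_a)_{a\in V}$ of sample points, with shape $u\in\mathcal N$, whose edges and triangles indexed by $\Pi$ are critical in $\mathbb X_n$. The expected number of patches is $O(n^N\varepsilon^{m(N-1)})=O(n)$. Work on $\Omega_n$, with $n$ large.

By Lemma 5, a non-spurious pattern $\varrho$ comes from a unique patch, of shape $u$ in a frame $A$. Since $1/q\le\varepsilon^{2k-1}$, equation (3.1) gives
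$$(4\varrho_e^2)_e=F(u,G^\varepsilon)+O(\varepsilon^{2k-1}).$$
As $G^\varepsilon=O(\varepsilon^2)$ and $\varrho\in W$, the choice of $\delta$ gives $(u,G^\varepsilon)\in\mathcal V$. Applying $\Psi$ yields $(\hat u,\hat G)=(u,G^\varepsilon)+O(\varepsilon^{2k-1})$. Therefore
$$\hat u=u+O(\varepsilon),\qquad \hat S=S_k(A)+O(\varepsilon).$$

Conversely, each patch with $u\in\operatorname{supp}\zeta$ gives a pattern by rounding its radii. This pattern is injective by (i), and distinct patches give distinct patterns.

Let $\varphi$ be bounded and Lipschitz. Steps 3 and 4 show that
$$\int\varphi\,d\hat\nu_n^k=\frac{Y}{n}+o_{\mathbb P}(1),\qquad Y=\sum_{\text{patches}}\zeta(u)\,\varphi(u,S_k(A)).$$

**Step 5: counting patches.** Consider a tuple with first point $x$ and shape $u\in\mathcal N$. For $n$ large, its edges and triangles are critical within the tuple itself. It is thus a patch exactly when the other $n-N$ points avoid the corresponding union of balls.

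After rescaling, $M$ tends to its tangent plane, and these balls tend to balls centred on that plane. So the union has probability $(g(x)v(u)+o(1))/n$, and it is avoided with probability $e^{-g(x)v(u)}+o(1)$.

Parametrize the last $N-1$ points by their tangent coordinates $\varepsilon Qu$. Their joint law becomes
$$(1+o(1))\,n^{-(N-1)}g(x)^{N-1}J(u)\,du\,dQ.$$
Summing over the $n(n-1)\cdots(n-N+1)$ tuples gives $\mathbb EY/n=\int\varphi\,d\nu_k(\theta)+o(1)$.

In $\mathbb EY^2$, the pairs of tuples whose first points are within $C\varepsilon$ contribute $O(n)$. For the other pairs, with $C$ large, the two unions of balls are disjoint and each avoids the other tuple. Their avoidance probability factorizes up to $o(1)$. Hence $\operatorname{Var}Y=o(n^2)$, and $\int\varphi\,d\hat\nu_n^k\to\int\varphi\,d\nu_k(\theta)$ in probability.

All but $o_{\mathbb P}(1)$ of the mass of $\hat\nu_n^k$ lies in a fixed compact set, on which the bounded Lipschitz unit ball is totally bounded. So the convergence holds in $d_{BL}$.

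**Step 6: $\nu_k$ determines $\Sigma_k$.** Let $f$ be continuous. By (5.1), $\nu_k(\theta)$ determines
$$\int f(S)\,\gamma^{N-1}e^{-s\gamma}\,d\Sigma_k(\theta)(S,\gamma)$$
for every $s=v(u)$ with $\zeta(u)>0$. Since $v$ is homogeneous of degree $m$, these values of $s$ fill an interval. The Laplace transform of a compactly supported signed measure is entire and determines the measure. As $\gamma>0$ and $f$ is arbitrary, $\Sigma_k(\theta)$ is determined. ∎

#### 6.2.3 Proofs of Theorems 11, 12 and 13 and of Corollary 14

We use the following minimum distance argument.

**Lemma 17.** Let $\Theta_1\subseteq\Theta_2\subseteq\cdots$ be compact metrizable classes of models. Let $\nu$ map their union to a metric space, continuously on each class. Suppose that statistics $\hat\nu_n$ converge to $\nu(\theta)$ in probability, uniformly on each class. Then there are functions $\hat\theta_n$ of $\hat\nu_n$ with the following property. If $\theta\in\Theta_L$, then $\hat\theta_n\in\Theta_L$ with probability tending to one, and its distance to $\{\theta'\in\Theta_L:\nu(\theta')=\nu(\theta)\}$ tends to zero in probability.

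*Proof.* A diagonal argument gives $\eta_n\to0$ such that, for every $L$,
$$\sup_{\theta\in\Theta_L}\mathbb P_\theta\big(\operatorname{dist}(\hat\nu_n,\nu(\theta))>\eta_n\big)\to0.$$
Among the models $\theta'$ with $\operatorname{dist}(\hat\nu_n,\nu(\theta'))\le\eta_n$, let $\hat\theta_n$ be one lying in a class of smallest index. Use a fixed model if there is none. If $\theta\in\Theta_L$, then with probability tending to one, $\hat\theta_n\in\Theta_L$ and $\operatorname{dist}(\nu(\hat\theta_n),\nu(\theta))\le2\eta_n$. Compactness concludes. ∎

Our statistics take countably many values, so measurability is automatic. The maps $\Sigma_k$ and $\nu_k$ are continuous on $\Theta_L^{2k}$, and by Proposition 10 they have the same fibres.

For Theorem 11, apply Lemma 17 to $\hat\nu_n^k$ and the classes $\Theta_L^{2k}$, and set $\hat\Sigma_n=\Sigma_k(\hat\theta_n)$. The signatures of the models in one class are supported in a common compact set, so every continuous $f$ is allowed.

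For Theorem 12, use the classes $\Theta_L^\omega$ and the whole sequence $(\hat\nu_n^k)_{k\ge2}$, with the metric $\sum_k2^{-k}\min(1,d_{BL})$. For each $k$, the class $\Theta^\omega_L$ is contained in some $\Theta_{L'}^{2k}$, and $q_n\ge n^{\beta_k}$ eventually. So Lemma 17 applies. By Proposition 9(1), the models in the fibre of $\theta$ have support congruent to $M$. Under the additional hypothesis, they are congruent to $\theta$.

For Theorem 13, use $\hat\nu_n^{k+1}$ and the classes $\Theta_L^{2k+2}$. By Proposition 9(2), every model in the fibre of $\theta$ is congruent to $\theta$.

For Corollary 14, recall that $C^1$-close compact submanifolds are ambient isotopic. The bottleneck distance between the Čech diagrams of two compact subsets of $\mathbb R^d$ is at most their Hausdorff distance (Chazal et al., 2014). Both $B_n\hat M_n$ and $\mathbb X_n$ tend to $M$ in Hausdorff distance. ∎

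#### 6.2.4 Proof of Proposition 15

Take two non-congruent analytic closed curves $C_0,C_1$ of length one. Draw $s$ uniformly in $[1,2]$ and sample uniformly from $sC_j$. We show that the laws of $\chi_n|_{[0,t_n]}$ for $j=0$ and $j=1$ have total variation distance tending to zero. This suffices, since a consistent estimator would identify $j$ with probability tending to one, by dominated convergence in $s$.

Condition on the relative position of the first point along the curve. Starting from it, let $\ell_1,\dots,\ell_n$ be the arc lengths between consecutive points and $c_1,\dots,c_n$ the chord lengths. For both curves, $\ell$ has density
$$p(\ell)\propto\Big(\sum\ell_i\Big)^{1-n}\qquad\text{on }\Big\{\ell>0,\ 1\le\sum\ell_i\le2\Big\}.$$
Put $\eta=(\log n)^2/n$. With probability tending to one, $\ell$ lies in the convex set where $\max\ell_i\le\eta$ and $\sum\ell_i\ge1+1/n$.

A small ball meets the curve in an arc, with at most two points on its boundary. So the small critical simplices are the consecutive pairs, and $\chi_n(t)=n-\#\{i:c_i\le2t\}$ for $t\le t_n$.

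We have $c_i=\ell_i-\ell_i^3f_i$, where $f_i$ is a smooth function of $\ell_i$, $\sum_{i'<i}\ell_{i'}$ and $s=\sum\ell_{i'}$, with bounded derivatives. The Jacobian matrix of $\ell\mapsto c$ is thus the identity, plus a diagonal matrix with entries $O(\eta^2)$, plus a matrix with entries $O(\eta^3)$. The perturbation has trace norm $O(n\eta^2+n^{3/2}\eta^3)=o(1)$. So the map is injective on the convex set and has determinant $1+o(1)$.

Finally, $p(c)/p(\ell)=1+O(n^2\eta^3)=1+o(1)$ on this set. For both curves, the law of $c$ is therefore within $o(1)$ of $p$ in total variation. ∎

## Appendix A

We prove Proposition 8. Let $\mathcal J_k$ be the vector space of the jets $T_k$, and write $h_j$ for the homogeneous part of degree $j$ of a jet. Let $D=d(d+1)/2$, which bounds both $\dim\mathcal O$ and the dimension of the space of Killing fields. Asymmetry can fail in three ways, each described by an $\mathcal O$-invariant semialgebraic set.

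*A jet is fixed by some $Q\ne\mathrm{Id}$.* Suppose that $Q=(Q_1,Q_2)$ acts trivially in degree $j$. Testing on the maps $u\mapsto\lambda(u)^jz$, with $\lambda$ linear, gives $Q_1=\pm\mathrm{Id}$ and $Q_2=(\pm1)^j\,\mathrm{Id}$. So $Q\neq\mathrm{Id}$ cannot act trivially in two consecutive degrees. Its fixed space has codimension at least $\lfloor(k-1)/2\rfloor$ in $\mathcal J_k$. The union over $Q$ has codimension at least $\lfloor(k-1)/2\rfloor-D$.

*Condition (a) fails.* Fix a Killing field $\xi(x)=b+\Omega x\ne0$, and suppose that the $k$-jet of $L_h\xi$ vanishes. Degree zero gives $b^\perp=0$.

If $b\ne0$, the equation in degree $j$ expresses $\partial_bh_{j+1}$ in terms of $h_2,\dots,h_j$. This is a nontrivial affine condition on $h_{j+1}$ for each $1\le j\le k$.

If $b=0$, degree one shows that $\Omega$ lies in the Lie algebra of $\mathcal O$. The equation in degree $j$ then says that $\Omega$ annihilates $h_j$. This is a nontrivial linear condition for each $2\le j\le k$, since $\mathcal O$ acts in degree $j$ with finite kernel.

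Letting $\xi$ vary, we obtain a set of codimension at least $k-1-D$ in $\mathcal J_{k+1}$.

*Two distinct points have jets in the same orbit.* Such pairs have codimension at least $\dim\mathcal J_k-D\ge k-1-D$ in $\mathcal J_k\times\mathcal J_k$.

For $k=4d^2$, all three codimensions exceed $2m$. Sending the jet of an immersion to the jet of its graph function, in a locally and smoothly chosen frame, is a submersion. The three sets therefore pull back to countable unions of submanifolds of codimension greater than $2m$, in the jet and two-point multijet bundles of maps $M_0\to\mathbb R^d$. By the jet and multijet transversality theorems (Golubitsky and Guillemin, 1973, Chapter II, Section 4), the jets of a residual set of embeddings avoid them. This proves density.

Condition (a) is open by compactness. Under (a), equation (6.3) shows that $T_k$ is an immersion, and injective immersions of a compact manifold are stable under $C^1$ perturbations. This proves openness. ∎

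## References

D. Beers, H. A. Harrington, J. Leygonie, U. Lim, and L. Theran. Fibers of point cloud persistence. arXiv:2411.08201, 2024.

O. Bobrowski and S. Mukherjee. The topology of probability distributions on manifolds. *Probability Theory and Related Fields*, 161, 2015.

M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics*, 32, 2004.

P. Bubenik, M. Hull, D. Patel, and B. Whittle. Persistent homology detects curvature. *Inverse Problems*, 36, 2020.

F. Chazal, V. de Silva, and S. Oudot. Persistence stability for geometric complexes. *Geometriae Dedicata*, 173, 2014.

A. Choudhary, S. Kachanovich, and M. Wintraecken. Coxeter triangulations have good quality. *Mathematics in Computer Science*, 14, 2020.

J. Curry, S. Mukherjee, and K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. *Transactions of the AMS, Series B*, 9, 2022.

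T. Fleckenstein and N. Hellmer. When do two distributions yield the same expected Euler characteristic curve in the thermodynamic limit? arXiv:2401.04580, 2024.

E. Geiger and I. A. Kogan. Non-congruent non-degenerate curves with identical signatures. *Journal of Mathematical Imaging and Vision*, 63, 2021.

I. Gkioulekas, S. J. Gortler, L. Theran, and T. Zickler. Trilateration using unlabeled path or loop lengths. arXiv:2012.14527, 2021.

M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

O. Hacquard and V. Lebovici. Euler characteristic tools for topological data analysis. *Journal of Machine Learning Research*, 25, 2024.

U. Lim, O. Bobrowski, and P. Skraba. Universal topological statistics on triangulated singular spaces. arXiv:2607.27535, 2026.

P. J. Olver. *Equivalence, Invariants, and Symmetry*. Cambridge University Press, 1995.

E. Solomon, A. Wagner, and P. Bendich. From geometry to topology: inverse theorems for distributed persistence. arXiv:2101.12288, 2021.

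S. Vishwanath, K. Fukumizu, S. Kuriki, and B. Sriperumbudur. On the limits of topological data analysis for statistical inference. *Foundations of Data Science*, 2024.

H. Whitney. Congruent graphs and the connectivity of graphs. *American Journal of Mathematics*, 54, 1932.
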